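\documentclass[12pt,onecolumn,fleqn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A reduced order distributed observer\\ from one Lyapunov equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous-time linear time-invariant plant of order $n$ is monitored by $N$ local observers that communicate over a fixed directed graph with positive edge weights. Han, Trentelman, Wang and Shen proved that if the plant is observable from the joint output and the graph is strongly connected, then any prescribed convergence rate is attained by a distributed observer of order $Nn-\sum_{i=1}^N p_i$, where $p_i$ is the rank of the $i$th local output matrix. We give a short, self-contained proof of this theorem. All gain matrices are written down from the solution of one $n\times n$ Lyapunov equation for the whole plant. No observability decomposition, pole placement or linear matrix inequality is needed. Under the same assumptions, the proof also shows that neighbours need only exchange estimates of the plant output, and it gives an explicit scalar coupling gain that depends on the graph alone.
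\end{abstract}

\section{Introduction}

In distributed state estimation, the measurements of a plant are spread over the nodes of a network. Every node has to reconstruct the whole state, although its own measurements may reveal only part of it. The rest must be learned from its neighbours.

Two approaches have been especially influential. Park and Martins \cite{Park} and Wang and Morse \cite{WangMorse} reduce the problem to decentralized stabilization. Kim, Shim and Cho \cite{Kim}, Mitra and Sundaram \cite{Mitra}, and Han, Trentelman, Wang and Shen \cite{HanSimple} instead decompose the state space into parts that a node can and cannot observe. The simplest analyses of this kind that we know are the split-spectrum argument of Wang, Liu, Anderson and Morse \cite{Split} and the related one in \cite[Sec.~4.1]{LeeShim}; see \cite{Koo} for a recent account. In \cite{Split}, one assigns poles on each locally observable quotient, brings the error system into block triangular form, proves stability of the consensus dynamics compressed to the unobservable subspaces, and takes a high gain. The resulting local observers have the full order of the plant.

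A single observer can do with fewer states: its order can be lowered by the rank of the output matrix \cite{Luenberger}. Han, Trentelman, Wang and Shen \cite{Han} showed that every node of a network can make this saving simultaneously. To be precise, consider the plant
\begin{equation}\label{plant}
\dot x=Ax,\qquad y=Cx,
\end{equation}
with $x\in\mathbb{R}^n$ and $y\in\mathbb{R}^m$, where node $i$ measures a block $y_i=C_ix$ of $y$, for $i=1,\ldots,N$. If $(C,A)$ is observable and the graph is strongly connected, then any convergence rate can be achieved with total order $Nn-\sum_i\mathrm{rank}~C_i$. The proof in \cite{Han} uses a three-block decomposition at each node, a positivity lemma that links the Laplacian to the $N$ unobservable subspaces, and a family of linear matrix inequalities (LMIs), which are solved by pole placement and a high gain.

In this paper we prove the same theorem, for the same class of observers, without any of these steps. The pairs $(C_i,A)$ are never analysed. We solve the single equation
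\[
A^TX+XA+2\beta X=C^TC
\]
and let node $i$ run a copy of the plant projected onto $\ker C_i$, orthogonally with respect to $X$. By this equation, the only obstacle to decay of the local error $e_i$ at rate $\beta$ is the term $\|Ce_i\|^2=\sum_k\|C_ke_i\|^2$. But node $k$ makes no error in its own output, so $C_ke_i=C_k(e_i-e_k)$. The obstacle therefore consists entirely of disagreement between nodes, and the consensus term absorbs it.

The ingredients have earlier sources. The shifted Lyapunov equation is the dual of the one in Bass's stabilization method \cite{Armstrong}, and is familiar from high-gain observers \cite{Gauthier}. Reading off a single reduced order observer from the Lyapunov matrix of a full order one is a known device, see e.g.\ \cite{ZhuHan}. Coupling through inverse Lyapunov or Riccati matrices occurs in synchronization \cite{Tuna} and in distributed observers \cite{HanSimple,Han,Yang}. Duan, Lv, Wen and Ogorza{\l}ek \cite{Duan} also avoid local decompositions: they use a centralized observer gain and exchange output estimates, treating each output block as a leader-following problem. Their nodes carry $n+m$ states and an adaptive gain. Our contribution is the observation that projecting all nodes with one common $X$ reduces the theorem of \cite{Han} to an elementary inequality on the graph.

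\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

\noindent\emph{Notation}: We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $M^\dagger$ for the Moore--Penrose inverse of $M$, $\mathrm{col}(\cdot)$ for vertical stacking, and $\mathbf{1}_N$ for the all-ones vector. Matrices with no rows or no columns are allowed.

The network is a directed graph $\mathcal{G}$ on $\mathcal{N}=\{1,\ldots,N\}$ with weights $a_{ij}\geq0$. Here $a_{ij}>0$ means that there is an edge from $j$ to $i$, along which $i$ receives information. The graph is strongly connected if every node can be reached from every other by a directed path. Its Laplacian is $\mathcal{L}=\mathrm{diag}\{d_1,\ldots,d_N\}-[a_{ij}]$, where $d_i=\sum_ja_{ij}$.

The observer structure of \cite{Han} involves the following standard weights. We recall why they exist.

\begin{lemma}\label{weights}
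If $\mathcal{G}$ is strongly connected, there is a row vector $r$ with positive entries such that $r\mathbf{1}_N=N$ and $r\mathcal{L}=0$, that is,
\begin{equation}\label{balance}
\sum_{i}r_ia_{ij}=r_jd_j\qquad\text{for all }j\in\mathcal{N}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathcal{L}\mathbf{1}_N=0$, there is a row vector $s\neq0$ with $s\mathcal{L}=0$. Then $|s_j|d_j\leq\sum_i|s_i|a_{ij}$ for all $j$. Both sides have the same sum over $j$, so equality holds for all $j$. Hence a zero entry $s_j$ forces $s_i=0$ whenever there is an edge from $j$ to $i$. By strong connectivity no entry is zero, and we take for $r$ a positive multiple of $(|s_1|,\ldots,|s_N|)$.
\end{proof}

We fix such an $r$, and let $\mu$ be the smallest of the positive numbers among the $r_ia_{ij}$. For a single node without edges we put $\mu=1$.

\subsection{Problem formulation and main result}

In \eqref{plant}, let $C=\mathrm{col}(C_1,\ldots,C_N)$ with $C_i\in\mathbb{R}^{m_i\times n}$, and let $p_i=\mathrm{rank}~C_i$. Nothing is assumed about the individual pairs $(C_i,A)$. As in \cite{Han}, node $i$ is to run a system
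\begin{equation}\label{observer}
\begin{aligned}
\dot z_i&=N_iz_i+L_iy_i+\gamma r_iM_i\sum_{j=1}^Na_{ij}(\hat x_j-\hat x_i),\\
\hat x_i&=P_iz_i+Q_iy_i,
\end{aligned}
\end{equation}
with state $z_i\in\mathbb{R}^{n-p_i}$. The constant matrices $N_i,L_i,M_i,P_i,Q_i$ and the scalar $\gamma$ are at our disposal.

Put $e_i=\hat x_i-x$ and $e=\mathrm{col}(e_1,\ldots,e_N)$. The observer \emph{achieves omniscience asymptotically} \cite{Park} if $e(t)\to0$ for all initial states of \eqref{plant} and \eqref{observer}. Its \emph{convergence rate is at least $\alpha$} if there is a constant $c$ such that $\|e(t)\|\leq c\,\mathrm{e}^{-\alpha t}\|e(0)\|$ for all $t\geq0$ and all initial states. The result to be proved is \cite[Theorem~2]{Han}.

\begin{theorem}\label{main}
Let $(C,A)$ be observable and let $\mathcal{G}$ be strongly connected. For every $\alpha\geq0$ there is a distributed observer of the form \eqref{observer}, of total order $Nn-\sum_{i=1}^Np_i$, that achieves omniscience asymptotically with convergence rate at least $\alpha$.
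\end{theorem}

\section{Design of the distributed observer}

Let $(C,A)$ be observable, choose $\beta>\|A\|$, and define
\begin{equation}\label{gramian}
X:=\int_0^\infty \mathrm{e}^{-2\beta t}\,\mathrm{e}^{-A^Tt}C^TC\,\mathrm{e}^{-At}\,dt .
\end{equation}
The integral converges because $\|\mathrm{e}^{-At}\|\leq\mathrm{e}^{\|A\|t}$. If $u^TXu=0$, then $C\mathrm{e}^{-At}u$ vanishes identically, and $u=0$ by observability. Thus $X$ is positive definite. Integrating the derivative of the integrand over $[0,\infty)$ gives
\begin{equation}\label{lyap}
A^TX+XA+2\beta X=C^TC .
\end{equation}

Let the columns of $P_i\in\mathbb{R}^{n\times(n-p_i)}$ be a basis of $\ker C_i$ that is orthonormal for the inner product defined by $X$, so that $P_i^TXP_i=I$. The remaining gain matrices are
\begin{equation}\label{gains}
Q_i:=(I-P_iP_i^TX)C_i^\dagger,\quad
N_i:=P_i^TXAP_i,\quad
L_i:=P_i^TXAQ_i,\quad
M_i:=P_i^TC^TC .
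\end{equation}
The matrix $I-P_iP_i^TX$ vanishes on $\ker C_i$, which contains the image of $I-C_i^\dagger C_i$. Hence $Q_iC_i=I-P_iP_i^TX$. With $\xi_i:=z_i-P_i^TXx$, the local error is therefore
\begin{equation}\label{error}
e_i=P_iz_i+Q_iC_ix-x=P_i\xi_i .
\end{equation}
In particular $C_ie_i=0$. Since $N_iz_i+L_iy_i=P_i^TXA\hat x_i$, we also have
\begin{equation}\label{dynamics}
\dot\xi_i=P_i^T\Big(XAe_i+\gamma r_iC^T\sum_{j=1}^Na_{ij}(Ce_j-Ce_i)\Big).
\end{equation}

It remains to choose $\gamma$. For this we need one inequality, which does not involve $A$ or $C$. It combines the usual energy identity for balanced graphs \cite{Olfati} with the usual estimate along paths. We split each $v\in\mathbb{R}^m$ into blocks $v^k\in\mathbb{R}^{m_k}$, $k\in\mathcal{N}$, in the same way as $y$.

\begin{lemma}\label{graph}
Let $\mathcal{G}$ be strongly connected and let $\gamma\geq N^2/\mu$. If $v_1,\ldots,v_N\in\mathbb{R}^m$ satisfy $v_k^k=0$ for all $k\in\mathcal{N}$, then
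\[
\sum_i\|v_i\|^2+2\gamma\sum_{i,j}r_ia_{ij}\,v_i^T(v_j-v_i)\leq0 .
\]
\end{lemma}

\begin{proof}
Put $D:=\sum_{i,j}r_ia_{ij}\|v_i-v_j\|^2$. We have
\[
2v_i^T(v_j-v_i)=\|v_j\|^2-\|v_i\|^2-\|v_i-v_j\|^2 .
\]
Multiply by $r_ia_{ij}$ and sum over $i$ and $j$. The first two terms on the right cancel by \eqref{balance}, so the claim reads $\sum_i\|v_i\|^2\leq\gamma D$.

For $k,l\in\mathcal{N}$, the vector $v_l^k=v_l^k-v_k^k$ is the sum of the differences $v_i^k-v_j^k$ along a shortest path from $k$ to $l$. This path has fewer than $N$ edges, all distinct, and $r_ia_{ij}\geq\mu$ on each of them. By the Cauchy--Schwarz inequality,
\[
\|v_l^k\|^2\leq\frac{N}{\mu}\sum_{i,j}r_ia_{ij}\|v_i^k-v_j^k\|^2 .
\]
Summing over $k$ and $l$ yields $\sum_l\|v_l\|^2\leq(N^2/\mu)D\leq\gamma D$.
\end{proof}

We can now prove the main result in an explicit form.

\begin{theorem}\label{explicit}
Let $(C,A)$ be observable, let $\mathcal{G}$ be strongly connected, and let $\alpha\geq0$. Design the observer \eqref{observer} as follows:
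\begin{enumerate}
\item Take $\beta>\max\{\alpha,\|A\|\}$, and let $X$ be the solution \eqref{gramian} of \eqref{lyap}.
\item Take $P_i$ with $\mathrm{im}~P_i=\ker C_i$ and $P_i^TXP_i=I_{n-p_i}$, and define $Q_i,N_i,L_i,M_i$ by \eqref{gains}.
\item Take $\gamma\geq N^2/\mu$.
\end{enumerate}
Then, for all initial states and all $t\geq0$,
\begin{equation}\label{decay}
\|e(t)\|\leq\sqrt{\|X\|\,\|X^{-1}\|}\;\mathrm{e}^{-\beta t}\,\|e(0)\| .
\end{equation}
In particular, Theorem~\ref{main} holds.
\end{theorem}

\begin{proof}
By \eqref{error}, the function $V:=\sum_i\|\xi_i\|^2$ equals $\sum_ie_i^TXe_i$, and the vectors $v_i:=Ce_i$ satisfy $v_k^k=C_ke_k=0$. Using \eqref{dynamics} with $\xi_i^TP_i^T=e_i^T$, then \eqref{lyap}, and finally Lemma~\ref{graph}, we obtain
\begin{align*}
\dot V&=2\sum_ie_i^TXAe_i+2\gamma\sum_{i,j}r_ia_{ij}\,v_i^T(v_j-v_i)\\
&=-2\beta V+\sum_i\|v_i\|^2+2\gamma\sum_{i,j}r_ia_{ij}\,v_i^T(v_j-v_i)\;\leq\;-2\beta V .
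\end{align*}
Thus $V(t)\leq\mathrm{e}^{-2\beta t}V(0)$, which gives \eqref{decay}. As $\beta>\alpha\geq0$, the errors tend to zero with rate at least $\alpha$. The total order is $\sum_i(n-p_i)=Nn-\sum_ip_i$.
\end{proof}

\begin{remark}
No rank condition on $C$ or $C_i$ was used. If $p_i=n$, then $z_i$ is void and $\hat x_i=C_i^\dagger y_i=x$. If $p_i=0$, then $Q_i=0$ and node $i$ relies on its neighbours only.
\end{remark}

\begin{remark}
Since $M_i=P_i^TC^TC$, node $j$ need only transmit the output estimate $C\hat x_j\in\mathbb{R}^m$. Moreover, one value of $\gamma$ serves all observable plants and all rates on a given graph. The dependence on the plant and the rate is carried by the gain matrices, which may be large.
\end{remark}

\begin{remark}
The design is centralized, in that the gains at each node are computed from $A$ and the whole of $C$. In designs such as \cite{Split}, only the scalar gain requires global information. Theorem~\ref{main} places no restriction on how the gains are computed, and the observer itself uses only $y_i$ and the messages of the neighbours.
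\end{remark}

\section{Conclusions}

We have given a short proof that an observable continuous-time plant, measured over a fixed strongly connected graph, admits a distributed observer of order $Nn-\sum_{i=1}^Np_i$ with any prescribed convergence rate. The proof consists of one Lyapunov equation, one projection at each node, and an estimate along paths in the graph. It also provides closed formulas for the gains.

We have not addressed the question, raised in \cite{Han}, of the smallest possible order among all distributed observers on a given graph.

\end{document}
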